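# Envious Secretaries with Unfair Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary problem with predicted values, Balkanski, Ma and Maggiori showed how to hire the best candidate with constant probability while never losing more than $4\varepsilon$ in value, where $\varepsilon$ is the unknown prediction error. These guarantees protect only the best candidate, and their algorithm can hire the worst of $n$ candidates with probability $3/8$. We ask that, for every $r$, the $r$-th best candidate lose the job to someone worse with probability at most $K/r$. For fair algorithms that never lose more than $C\varepsilon$, we show that the optimal $K$ is polynomial in the $(2\lfloor C/2\rfloor-2)$-fold iterated logarithm of $n$. A constant $K$ requires, and is attained with, $C=\log^*n\pm O(1)$. If the loss need only be bounded in expectation, $C=4$ suffices. Finally, the optimal expected rank of the hire is polynomial in $n$ for $2\le C<4$ and is $\Theta(\log n)$ for $C\ge4$.

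## 1 Introduction

A predictor can be numerically accurate and still put people in the wrong order. When many applicants are of similar quality, a small bias costs the employer almost nothing, yet it decides who gets the job. Balkanski, Ma and Maggiori [5] studied this tension in the secretary problem. Their Pegging algorithm is *fair*: it hires the best candidate with probability at least $1/16$ under any predictions. It is also *smooth*: its hire is within $4\varepsilon$ of the best value, where $\varepsilon$ is the largest prediction error. They define smoothness in expectation and observe that Pegging satisfies it with probability one. We call this stronger property *sure smoothness*.

Neither guarantee says how many people are passed over when the best candidate is missed. This suggests the following question.

> Can an algorithm use unfair predictions and still protect every strong candidate from losing to a weaker one?

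**The problem.** A candidate has justified envy if the job goes to someone worse. We say that an algorithm has *envy $K$* if, for every $r$, the $r$-th best candidate has justified envy with probability at most $K/r$. The rate $1/r$ is the best that smoothness allows (Lemma 11). Without smoothness, constant envy follows from classical work on the expected rank [7]. Pegging has envy $\Omega(n)$ (Appendix A).

**Outline of results.** We determine the optimal envy of fair, surely smooth algorithms up to a polynomial (Theorems 6 and 8). Viewed as a function of the smoothness constant $C$, it drops by two logarithms at each even integer.

| Loss is always at most $C\varepsilon$ | Optimal envy, for fixed fairness $0<F\le1/16$ |
|---|---|
| $2\le C<4$ | $n^{\Theta(1)}$ |
| $4\le C<6$ | $(\log\log n)^{\Theta(1)}$ |
| $6\le C<8$ | $(\log\log\log\log n)^{\Theta(1)}$ |
| $2d\le C<2d+2$, $d$ fixed | $(\log^{(2d-2)}n)^{\Theta(1)}$ |
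| $C\ge\log^*n+3$ | $\Theta(1)$ |

Constant envy requires $C\ge\log^*n-O(1)$ even without fairness. In contrast, our algorithm can achieve constant envy, fairness $1/16$ and *expected* loss at most $4\varepsilon$ simultaneously. The two forms of smoothness are therefore not interchangeable, even up to constants.

We then turn to the expected rank of the hire. While keeping both guarantees of Pegging, we reduce it from $\Omega(n)$ to the optimal $\Theta(\log n)$. The constant $4$ is exactly the threshold at which this becomes possible (Theorem 12).

### 1.1 Related work

**The secretary problem.** The cutoff rule hires the best candidate with probability at least $1/e$ [8, 12]. Chow, Moriguti, Robbins and Samuels [7] showed that the optimal expected rank tends to about $3.87$. Their rule relaxes a threshold on relative rank as the deadline approaches, an idea that we use. Gianini-Pettitt [10] showed that a random deadline can make the expected rank unbounded. Our lower bound is related in spirit, since sure smoothness creates a random deadline.

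**Secretaries with predictions.** Antoniadis et al. [1] use a prediction of the maximum value. Fujii and Yoshida [9] introduced predictions for individual candidates, and Karisani et al. [11] improved their guarantee. Recently, Chen and Tang [6] determined the optimal probability, about $0.306$, of hiring the best candidate subject to optimality under exact predictions. They also give smooth algorithms with this constant for expected value. Balkanski et al. [4] bound the same constant between $0.306$ and $0.307$. These results concern the expected value and the probability of rank one. To our knowledge, the tail of the rank has not been studied in this model.

The closest work is [5]. From it we take the idea of pegging future candidates, the use of the largest error seen so far, and the case analysis for fairness.

**Fairness in stopping algorithms.** Arsenis and Kleinberg [2] study discrimination by identity and by arrival time. Babichenko et al. [3] evaluate online hiring through blocking pairs. With one position, these correspond to the candidates with justified envy. Neither work involves unreliable predictions.

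## 2 Preliminaries

**Secretary problem with predictions.** An instance has distinct positive true values $u_1,\dots,u_n$ and predictions $\hat u_1>\dots>\hat u_n$. The algorithm knows $n$ and the predictions. Candidate $i$ arrives at an independent uniform time $t_i\in[0,1]$, which is equivalent to uniformly random order. The algorithm then sees $i$ and $u_i$, and irrevocably accepts or rejects $i$.

Let $\mathcal A$ be the accepted candidate and $i^*$ the best one. Write $\epsilon_i=|u_i-\hat u_i|$, $\varepsilon=\max_i\epsilon_i$ and $\operatorname{rank}(i)=|\{i':u_{i'}\ge u_i\}|$. Accepting nobody counts as value $0$ and rank $n+1$.

**Objectives.** Each of the following is required on every instance with $n$ candidates, and we always take $K\ge1$.

$$
\begin{aligned}
u_{\mathcal A}&\ge u_{i^*}-C\varepsilon\ \text{ with probability }1 &&\textit{(sure $C$-smoothness)}\\
P[\mathcal A=i^*]&\ge F &&\textit{($F$-fairness)}\\
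P[\operatorname{rank}(\mathcal A)>r]&\le K/r\ \text{ for all integers } r\ge1 &&\textit{(envy $K$)}
\end{aligned}
$$

**Comparison to other objectives.** Sure smoothness implies smoothness in expectation, $\mathbf E[u_{\mathcal A}]\ge u_{i^*}-C\varepsilon$. By Markov's inequality, an algorithm whose expected rank is always at most $K$ has envy $K$.

**Iterated logarithms.** Let $\log x=\max\{1,\log_2x\}$, and let $\log^{(m)}$ be its $m$-fold iterate, with $\log^{(0)}n=n$. Let $\log^*n$ be the least $m$ with $\log^{(m)}n\le2$. Put $\Phi(x)=2^{2^x}$. For $x\ge1$, we have $n\le\Phi^{(m)}(x)$ if and only if $\log^{(2m)}n\le x$.

## 3 Algorithm and Analysis

At any moment, let $\delta$ be the largest error and $M$ the largest value seen so far, including the current candidate. A *contender* for a value $v$ is a future candidate $i$ with $\hat u_i+\delta\ge v$. The current candidate is a *leader* if its prediction exceeds those of all future candidates. Candidate 1 is always the first leader.

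**Description of Iterated-Pegging.** Phase 1 provides fairness. If it accepts nobody, it ends at an *anchor*, a candidate whose value is within $2\varepsilon$ of the best. An anchor with few contenders is unlikely to have a poor rank, so we accept it. Otherwise we peg many contenders, which costs at most $2\varepsilon$ more.

The pegged candidates serve as a clock, and we call their arrivals *ticks*. Ticks are grouped into rounds, and after each round we square a threshold on relative rank. We can afford this because the probability of having accepted nobody falls at the same doubly exponential rate. When the clock runs low, the current candidate becomes a new anchor and the process repeats at a new *level*, with a far larger notion of "few".

The algorithm has an integer parameter $k\ge2$. Set
$$k_1=k,\qquad k_{\ell+1}=\Phi(k_\ell),\qquad w_\ell=200k_\ell,\qquad z_j=2^{2^{j+4}}\quad(j\ge0).$$

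**Algorithm 1: Iterated-Pegging.** The algorithm stops upon acceptance. Observing the next candidate rejects the current one.

*Phase 1.* For each arriving candidate $i$:

1. If $t_i>1/2$, $u_i=M$ and $u_i\ge\hat u_1-\delta$, accept $i$.
2. If $i$ is a leader, and either $t_i>1/2$ or $M$ has no contender, set $a\gets i$ and go to Phase 2.

*Phase 2.* Set $j\gets0$ and $f\gets\infty$. For levels $\ell=1,2,\dots$:

3. If $u_a$ has fewer than $w_\ell$ contenders, accept the anchor $a$.
4. Peg the set $W$ of the $w_\ell$ highest-predicted contenders for $u_a$.
5. Run $k_\ell$ rounds, increasing $j$ by one after each. Round $j$ lasts until $50\lceil w_\ell/z_j\rceil$ members of $W$ have arrived in it. For each candidate $i$ arriving in round $j$:
   - If $i\in W$, set $f\gets\min\{f,u_i\}$.
   - *(Rank test.)* Accept $i$ if $j\ge1$, $u_i\ge f$, and $i$ is among the best $z_j^5$ candidates seen after the first anchor.
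6. Let $a$ be the current candidate.

Phase 1 ends at the last candidate at the latest. The number of ticks in level $\ell$ is at most
$$50k_\ell+50w_\ell\sum_{j\ge0}z_j^{-1}\le w_\ell/2, \tag{1}$$
so $W$ never runs out. Since $w_\ell$ eventually exceeds $n$, the algorithm always accepts someone. If level $\ell$ ends with round $j$, then
$$j\ge k_\ell-1\ge\ell\qquad\text{and}\qquad z_j\ge k_{\ell+1}^{8}\ge w_{\ell+1}. \tag{2}$$

**Analysis of Iterated-Pegging.** Let $L$ be the number of times line 4 is executed. Let $H=\{i:t_i>1/2\}$. If $H\ne\emptyset$, let $p$ be its highest-predicted member, which is the first leader after time $1/2$.

**Lemma 1.** *With probability 1, $u_{\mathcal A}\ge u_{i^*}-(2+2L)\varepsilon$.*

*Proof.* Line 1 accepts a value of at least $\hat u_1-\varepsilon\ge u_{i^*}-2\varepsilon$.

We claim that the first anchor $a$ satisfies $u_{i^*}\le\hat u_a+\varepsilon$. This is clear if $a=1$. Otherwise let $a'$ be the preceding leader. Then $a$ has the highest prediction among the candidates after $a'$, so all their values are at most $\hat u_a+\varepsilon$. Phase 1 did not end at $a'$, so $M$ had a contender at that time, and hence $M\le\hat u_a+\varepsilon$ at that time. This proves the claim, and $u_a\ge u_{i^*}-2\varepsilon$ follows.

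A candidate $i$ pegged by any anchor $a$ has $u_i\ge\hat u_i-\varepsilon\ge u_a-2\varepsilon$. Every later anchor is a pegged candidate. By induction, candidates pegged at level $\ell$ have value at least $u_{i^*}-(2+2\ell)\varepsilon$. Finally, a candidate who passes the rank test is at least as good as some pegged candidate. ∎

**Lemma 2.** $P[\mathcal A=i^*]\ge1/16$.

*Proof.* We adapt the case analysis of [5]. Let $\tilde\imath$ be the best candidate outside $\{1,i^*\}$. If there is none, omit the conditions on $\tilde\imath$ below.

Suppose that $\epsilon_{i^*}\ge\epsilon_1$, which includes the case $i^*=1$. The event $t_{\tilde\imath}<1/2<t_{i^*}\le t_1$ has probability at least $1/16$. On this event no leader precedes $i^*$, and no new maximum arrives in $(1/2,t_{i^*})$.

Suppose instead that $\epsilon_{i^*}<\epsilon_1$. Consider the event $\max\{t_1,t_{\tilde\imath}\}<1/2<t_{i^*}\le t_p$. The order within $H$ is uniform given $H$, so this event has probability at least $\frac18\cdot\frac12$. From time $t_1$ until $i^*$ arrives, we have $\hat u_{i^*}+\delta\ge u_{i^*}>M$, so $M$ has a contender. No leader and no new maximum arrives in $(1/2,t_{i^*})$.

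In both cases Phase 1 reaches $i^*$ with $\delta\ge\epsilon_1$. Since $u_{i^*}\ge u_1\ge\hat u_1-\delta$, line 1 accepts $i^*$. ∎

The next lemma is the main estimate for Phase 2. Its proof is in Appendix B.

**Lemma 3.** *Condition on any history up to the first anchor for which line 4 is executed, and let $V$ be the set of remaining candidates. There is an absolute constant $c$ such that:*

*(a) for $j\ge1$, the algorithm continues beyond round $j$ with probability at most $4z_j^{-49}$;*

*(b) for $0\le g\le|V|$, the hire is outside the best $g$ members of $V$ with probability at most $c/(g+1)^2$.*

To apply it, we need many good candidates to remain after the first anchor. Let $a_1$ be the first candidate satisfying the condition of line 2, whether or not line 1 has already accepted someone. For a fixed set $X$ and an integer $s\ge1$, let $D(X,s)$ be the event that fewer than $s$ members of $X$ arrive after $a_1$.

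**Lemma 4.** *With $Z=|X\cap H|$, we have $P[D(X,s)\mid H]\le 2s/(Z+1)$ and $P[D(X,s)]\le4s/(|X|+1)$.*

*Proof.* The first bound is trivial if $Z=0$. Otherwise $a_1$ arrives no later than $p$. Given $H$, the number of members of $X$ after $p$ is uniform on $\{0,\dots,Z-1\}$ if $p\in X$, and on $\{0,\dots,Z\}$ if not. The conditional probability is thus at most $s/Z\le2s/(Z+1)$. The second bound follows because $Z\sim\mathrm{Bin}(|X|,1/2)$ gives $\mathbf E[1/(Z+1)]\le2/(|X|+1)$. ∎

**Lemma 5.** *Iterated-Pegging has envy $O(k)$.*

*Proof.* Fix $1\le r<n$ and let $G$ be the best $r$ candidates. There are three ways to hire outside $G$.

*By line 1.* All of $G$ must arrive after time $1/2$, which has probability $2^{-r}\le1/r$.

*By accepting the first anchor in line 3.* Let $G^+$ be the $\lceil r/2\rceil$ members of $G$ with the largest errors, and let $G^-=G\setminus G^+$. Let $U$ be the event that candidate 1 strictly precedes all of $G^+$, so $P[U]\le2/r$.

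If $U$ fails, then $\delta\ge\epsilon_i$ for all $i\in G^-$ when $a_1$ arrives. If moreover $a_1\notin G$, every future member of $G^-$ is a contender for $u_{a_1}$. Therefore
$$\{\text{line 3 accepts }a_1\text{ and }a_1\notin G\}\subseteq U\cup D(G^-,w_1). \tag{3}$$
By Lemma 4, this event has probability at most $(2+8w_1)/r$.

*After line 4.* Let $g$ be the number of members of $G$ arriving after $a_1$. They are the best $g$ members of $V$. By Lemmas 3 and 4, this case has probability at most
$$\mathbf E\Big[\frac{c}{(g+1)^2}\Big]=c\sum_{s\ge1}P[g<s]\Big(\frac1{s^2}-\frac1{(s+1)^2}\Big)\le\frac{4c}{r}\sum_{s\ge1}\frac1{s^2}\le\frac{7c}{r}.\qquad∎$$

**Theorem 6.** *For every $k\ge2$, Iterated-Pegging is $1/16$-fair and satisfies $\mathbf E[u_{\mathcal A}]\ge u_{i^*}-4\varepsilon$. For any integer $d\ge1$, the choice $k=\max\{2,\lceil\log^{(2d-2)}n\rceil\}$ makes it surely $2d$-smooth with envy $O(\log^{(2d-2)}n)$. The implied constant is absolute.*

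*Proof.* Fairness and envy are Lemmas 2 and 5. The stated choice of $k$ gives $k_d\ge n$. Hence $L\le d-1$, and Lemma 1 gives sure smoothness.

For any $k$ and $\ell\ge1$, (2) and Lemma 3(a) give $P[L>\ell]\le4z_\ell^{-49}$. Thus $\mathbf E[(L-1)^+]\le1/8$. The loss is zero when $\mathcal A=i^*$, so by Lemmas 1 and 2 its expectation is at most $\frac{15}{16}\cdot4\varepsilon+\frac18\cdot2\varepsilon=4\varepsilon$. ∎

**Multiplicative errors.** Suppose that $|1-\hat u_i/u_i|\le\varepsilon<1$ for all $i$, as in [9]. The analysis above does not use positivity, so we may run the algorithm on logarithms, where the additive error is at most $-\ln(1-\varepsilon)$. This gives $u_{\mathcal A}\ge(1-2d\varepsilon)u_{i^*}$ surely, with the same fairness and envy.

## 4 Lower Bounds

We arrange the candidates in groups of rapidly increasing size and decreasing predicted value. If the remaining members of one group disappoint, the entire next group beats them, so an algorithm with low envy must usually reject them. We push the algorithm through the groups until every remaining option can violate smoothness. The next lemma shows that each rejection costs only a squaring of the probability.

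**Lemma 7.** *Fix an instance, an algorithm with envy $K$, a positive integer $x$, and a set $X$ of candidates of rank greater than $x^2$. Let $T$ be a stopping position for the arrival order. Let $\mathcal E$ be an event, determined by the first $T$ arrivals and the algorithm's randomness, on which all these arrivals are rejected and some member of $X$ remains. If $P[\mathcal E]\ge16K/x$, then with probability at least $16K/x^2$, $\mathcal E$ holds and all arrivals up to and including the next member of $X$ are rejected.*

*Proof.* The hypothesis forces $x\ge16$. Let $R=\lceil x/8\rceil$, so $R+1\le x/4$. Let $Y$ consist of $X$ and all candidates of rank at most $R$. On $\mathcal E$, let $i$ be the first member of $Y$ after position $T$.

A hire strictly between position $T$ and $i$ has rank greater than $R$. Such a hire has probability at most $K/R\le8K/x$. So with probability at least $8K/x$, $\mathcal E$ holds and the algorithm reaches $i$.

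This event is determined by the algorithm's randomness and the sequence of candidates preceding $i$. Given these, $i$ is uniform among the remaining members of $Y$. At least one of them is in $X$ and at most $R$ are not. Hence, with probability at least $(8K/x)(4/x)=32K/x^2$, $\mathcal E$ holds and the algorithm reaches the next member of $X$. It accepts a member of $X$ with probability at most $K/x^2$. Subtracting proves the lemma. ∎

**Theorem 8.** *Let $C\ge2$ and $d=\lfloor C/2\rfloor$. Every surely $C$-smooth algorithm with envy $K$ has*
$$K\ge\tfrac1{48}\log^{(2d)}n.$$
*If it is also $F$-fair with $F>0$, then, for a constant $c_F>0$ depending only on $F$,*
$$K\ge c_F\big(\log^{(2d-2)}n\big)^{\gamma},\qquad\gamma=2^{-\lceil2/F\rceil}.$$
*Both bounds hold even if the algorithm knows $\varepsilon$.*

*Proof.* Round $K$ up to an integer, which at most doubles it. Set $q_1=8K$ for the first bound and $q_1=\lceil2/F\rceil$ for the second. Define
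$$x_0=16Kq_1,\qquad x_\ell=\big(2^{q_\ell}x_{\ell-1}\big)^{2^{q_\ell}},\qquad q_{\ell+1}=x_\ell\qquad(1\le\ell\le d).$$
We show that $n<2q_{d+1}$. Suppose otherwise. Since $q_{\ell+1}\ge2q_\ell$, we can partition the candidates into groups $Q_1,\dots,Q_{d+1}$ with $|Q_\ell|=q_\ell$ for $\ell\le d$ and $|Q_{d+1}|\ge q_{d+1}$.

*The instances.* Choose $\eta\in(0,1/4)$ with $2d+2-(d+1)\eta\ge C$. Give the members of $Q_\ell$ distinct predictions in $(\beta_\ell,\beta_\ell+\eta)$, where $\beta_\ell=2+(2-\eta)(d+1-\ell)$. Each candidate will be either *high*, with $u_i=\hat u_i+1$, or *low*, with $u_i=\hat u_i-1$. Thus $\varepsilon=1$, and:

- a high member of $Q_{\ell+1}$ beats every low member of $Q_\ell$;
- a high member of $Q_1$ exceeds every low member of $Q_{d+1}$ by more than $C$.

Let $T_0$ be the position of the first member of $Q_1$. For $\ell\ge1$, let $T_\ell$ be the position of the last member of $Q_1\cup\dots\cup Q_\ell$. For $\ell=0,\dots,d$ we construct an instance $\mathcal I_\ell$ such that:

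- $Q_1$ has a high member;
- all groups after the $\ell$-th are entirely high;
- the algorithm rejects the first $T_\ell$ arrivals with probability at least $16K/x_\ell$.

*Base case.* In $\mathcal I_0$ everyone is high, so $Q_1$ holds the best $q_1$ ranks. We need rejection probability at least $1/q_1$.

If $q_1=8K$, the first member of $Q_1$ has rank greater than $4K$ with probability $1/2$. Any hire through position $T_0$ then has rank greater than $4K$, and such hires have probability at most $1/4$. This leaves probability at least $1/4$.

If $q_1=\lceil2/F\rceil$, then with probability at least $F-1/q_1\ge1/q_1$, the algorithm accepts $i^*$ and $i^*$ is not the first member of $Q_1$ to arrive.

*Inductive step.* By averaging, there is a set $S\subseteq Q_\ell$ for which the following event has probability at least $16K/(2^{q_\ell}x_{\ell-1})$ on $\mathcal I_{\ell-1}$: the first $T_{\ell-1}$ arrivals are rejected, and the members of $Q_\ell$ among them are exactly $S$.

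Obtain $\mathcal I_\ell$ by making $X=Q_\ell\setminus S$ low. The event keeps its probability, because on it no changed value has been seen. If $\ell=1$ then $|S|=1$, so $Q_1$ keeps a high member.

On this event, $X$ is exactly the set of remaining members of $Q_1\cup\dots\cup Q_\ell$. In $\mathcal I_\ell$, each of them has rank greater than $q_{\ell+1}=x_\ell$. Apply Lemma 7 a total of $|X|\le q_\ell$ times, starting from $x=2^{q_\ell}x_{\ell-1}$ and squaring $x$ each time. Every application has $x^2\le x_\ell$, as required. The final probability is at least $16K/x_\ell$.

*The contradiction.* On $\mathcal I_d$, fix a sequence of arrivals through $T_d$ that occurs and is entirely rejected with positive probability. Make all remaining candidates low. They all belong to $Q_{d+1}$, and the sequence is still rejected with positive probability. The algorithm then loses more than $C\varepsilon$, whether or not it hires. Hence $n<2q_{d+1}$.

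*The bounds.* For $\ell\ge2$, we have $q_{\ell+1}=(2^{q_\ell}q_\ell)^{2^{q_\ell}}\le\Phi(2q_\ell)$, so $3q_{\ell+1}\le\Phi(3q_\ell)$. It follows that $n\le\Phi^{(d-1)}(3q_2)$, that is,
$$\log^{(2d-2)}n\le3q_2=3\big(16Kq_12^{q_1}\big)^{2^{q_1}}.$$
For $q_1=\lceil2/F\rceil$, this is the second bound. For $q_1=8K$, we have $16Kq_1=2q_1^2\le2^{q_1}$, so $3q_2\le\Phi(3q_1)$ as well. Then $\log^{(2d)}n\le24K$, and undoing the rounding gives the first bound. ∎

**Corollary 9.** *Envy $O(1)$, fairness $1/16$, expected loss at most $4\varepsilon$, and sure smoothness $\log^*n+3$ are simultaneously achievable. Every surely $C$-smooth algorithm with envy $O(1)$ has $C\ge\log^*n-O(1)$.*

*Proof.* In Theorem 6, take the least $d$ with $2d-2\ge\log^*n$. For the converse we may assume $C\ge2$, and Theorem 8 gives $\log^*n\le C+\log^*(48K)$. ∎

The obstruction is not specific to the rate $1/r$.

**Corollary 10.** *Fix $C\ge2$ and a function $\varphi$ with $\varphi(r)\to0$. For all large $n$, no surely $C$-smooth algorithm satisfies $P[\operatorname{rank}(\mathcal A)>r]\le\varphi(r)$ for all $r$ and all instances.*

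*Proof.* Given a lower bound $\pi>0$ on $P[\mathcal E]$, choose $R$ with $\varphi(R)\le\pi/2$. The proof of Lemma 7 then yields the lower bound $\pi'=\pi/(4R+4)$, provided that all ranks in $X$ exceed some $N$ with $\varphi(N)\le\pi'$.

In the construction above, take $q_1$ even with $\varphi(q_1/2)\le1/4$, so the base case holds with probability at least $1/4$. The finitely many lower bounds arising in step $\ell$ depend only on $\varphi,q_1,\dots,q_\ell$. We can therefore choose $q_{\ell+1}$ large enough for all of them, and the same contradiction follows. ∎

## 5 Extension: the expected rank

The expected rank, minus one, is the expected number of envious candidates. Our first bound uses the fact that an algorithm must wait for candidate 1 until it sees an error. Chen and Tang [6] use this fact for the probability of hiring the best.

**Lemma 11.** *For every algorithm that is smooth, even only in expectation, there is an instance with $P[\operatorname{rank}(\mathcal A)>r]\ge1/(r+1)$ for all $0\le r<n$. On this instance, $\mathbf E[\operatorname{rank}(\mathcal A)]\ge\ln n$.*

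*Proof.* Under exact predictions, the algorithm accepts candidate 1 with probability 1. Now lower $u_1$ below all other values. The algorithm still rejects everyone before candidate 1. The best $r$ candidates all precede candidate 1 with probability $1/(r+1)$. Summing over $r$ gives the last claim. ∎

**Theorem 12.** *Fix $F\in(0,1/16]$. The optimal worst-case expected rank of an $F$-fair, surely $C$-smooth algorithm is $n^{\Theta(1)}$ if $2\le C<4$, and $\Theta(\log n)$ if $C\ge4$.*

*Proof.* For $C<4$, the lower bound follows from Theorem 8 and Markov's inequality. Theorem 6 with $d=1$ supplies an algorithm, and its rank is at most $n$.

For $C\ge4$, the lower bound is Lemma 11. It remains to show that Iterated-Pegging has expected rank $O(k+\log n)$, since $d=2$ in Theorem 6 gives $k=O(\log\log n)$.

The first and third cases in the proof of Lemma 5 have probability $O(1/r)$, so they contribute $O(\log n)$. For the second case, take $r=8w_12^m<n$ with $m\ge0$, and use the notation of that proof. The variable $Z=|G^-\cap H|$ has mean $r/4$ and variance $r/8$. By Chebyshev's inequality, $P[Z<r/8]\le8/r$.

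If $Z\ge r/8\ge w_1$, then $D(G^-,w_1)$ forces $t_{a_1}>1/2$, and hence $a_1=p$. Both $p$ and $Z$ are determined by $H$. So (3) and the conditional bound of Lemma 4 give
$$P[\text{line 3 accepts }a_1,\ r<\operatorname{rank}(a_1)\le2r]\le\frac{10}r+\frac{16w_1}r\,P[H\ne\emptyset,\ r<\operatorname{rank}(p)\le2r].$$
Multiply by $2r$ and sum over the at most $\log n$ values of $m$. The total is at most $20\log n+32w_1$. Ranks up to $8w_1$ contribute at most $8w_1$ more. ∎

## 6 Limitations and Future Work

Our bounds identify the number of logarithms and the location of every step, but not the exponent, which lies between $2^{-\lceil2/F\rceil}$ and $1$. If fairness is dropped, our upper and lower bounds differ by one step. The constants in Phase 2 are very large and have not been optimized, so the results are asymptotic and we make no empirical claims. It would be interesting to find a practical algorithm with constant envy, and to study envy when several candidates are hired.

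## References

[1] A. Antoniadis, T. Gouleakis, P. Kleer and P. Kolev. Secretary and online matching problems with machine learned advice. NeurIPS, 2020.

[2] M. Arsenis and R. Kleinberg. Individual fairness in prophet inequalities. EC, 2022.

[3] Y. Babichenko, Y. Emek, M. Feldman, B. Patt-Shamir, R. Peretz and R. Smorodinsky. Stable secretaries. *Algorithmica* 81, 2019.

[4] E. Balkanski, J. Chatzitheodorou, V. Gkatzelis and D. Yang. A unifying LP framework for secretaries with predictions. arXiv:2612.13514, 2026.

[5] E. Balkanski, W. Ma and A. Maggiori. Fair secretaries with unfair predictions. NeurIPS, 2024. arXiv:2411.09854.

[6] Z. Chen and Z. G. Tang. Secretary with predictions: optimal robustness under perfect consistency. arXiv:2612.14669, 2026.

[7] Y. S. Chow, S. Moriguti, H. Robbins and S. M. Samuels. Optimal selection based on relative rank (the "secretary problem"). *Israel Journal of Mathematics* 2, 1964.

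[8] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady* 4, 1963.

[9] K. Fujii and Y. Yoshida. The secretary problem with predictions. arXiv:2306.08340, 2023.

[10] J. Gianini-Pettitt. Optimal selection based on relative ranks with a random number of individuals. *Advances in Applied Probability* 11, 1979.

[11] H. Karisani, M. Daneshvaramoli, H. Beyhaghi, M. Hajiesmaili and C. Musco. The secretary problem with predictions and a chosen order. arXiv:2601.07482, 2026.

[12] D. V. Lindley. Dynamic programming and decision theory. *Applied Statistics* 10, 1961.

## A Envy in previous work

Let $(\hat u_1,u_1)=(10,9)$ and $(\hat u_2,u_2)=(9.5,1)$, and give everyone else an exactly predicted value in $(2,3)$. With probability $3/8$, we have $t_1<\min\{1/2,t_2\}$. On this event, Additive-Pegging [5] rejects candidate 1 and pegs the future candidates with prediction above $8$, namely candidate 2 alone. No new maximum follows, so it accepts candidate 2, who has rank $n$. Its envy and expected rank are therefore $\Omega(n)$.

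Learned-Dynkin [9] and the smooth algorithms of [6] accept candidate 1 whenever the multiplicative errors are below a fixed threshold. If all values are nearly equal and the predictions reverse their order, these algorithms always hire the worst candidate.

## B Missing analysis for Phase 2

*Proof of Lemma 3.* Given the history, $V$ arrives in uniformly random order, and Phase 2 uses only this order. We may therefore give the members of $V$ new, independent exponential arrival times of rate 1.

Consider a *shadow run* with the rank test disabled. The real run agrees with it until the real run stops. Given the past at the previous tick (or at time 0), the gap until the next tick is exponential, by memorylessness. Its rate is the number of remaining members of $W$. This number is deterministic, and by (1) it lies in $[w_\ell/2,w_\ell]$ during level $\ell$.

If the shadow run stops at line 3, extend its sequence of gaps by independent exponentials with the scheduled rates. All rounds then have well-defined tick times, and the gaps are independent.

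Fix $j\ge1$ and write $z=z_j\ge2^{32}$. We exclude four events of probability at most $z^{-49}$ each.

*Round $0$ or round $j$ is short.* A sum of $m$ independent exponentials with rates at most $w$ is at most $y$ with probability at most $(wy)^m/m!\le(ewy/m)^m$. Let $s\in\{0,j\}$, and let $\ell$ be the level containing round $s$. Between the first and last ticks of this round there are $m\ge49\lceil w_\ell/z_s\rceil$ gaps. So these two ticks are within $z^{-2}$ of each other with probability at most $(e/(49z))^m\le z^{-49}$.

*Round $j$ ends late.* A gap $\Delta$ in level $\ell$ has rate $\lambda\ge w_\ell/2\ge200$, so
$$\mathbf E[e^{49\Delta}]=(1-49/\lambda)^{-1}\le e^{196/w_\ell}.$$
Let $\tau$ be the end of round $j$. It is a sum of gaps from at most $j+1$ levels, so (1) gives $\mathbf E[e^{49\tau}]\le e^{98(j+1)}\le z^{49}$. By Markov's inequality, $P[\tau>2\ln z]\le z^{-49}$.

*Some block is not spread.* The *cells* are the ray $(2\ln z,\infty)$ and those intervals $\big(\frac m{2z^2},\frac{m+1}{2z^2}\big)$, with $m$ an integer, that lie in $[0,2\ln z]$. There are at most $z^3$ cells, and a given candidate arrives in a given cell with probability at least $z^{-4}/2$.

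A *block* is a fixed set of $z^5$ candidates. It is *spread* if it has an arrival in every cell, which fails with probability at most $z^3e^{-z/2}$. We use the following blocks.

- If $|V|\ge z^5$, the block $B$ consists of the best $z^5$ members of $V$.
- If $|V|\ge2z^{10}$, let $G$ be the best $2z^{10}$ members of $V$. Sort $G$ by decreasing error and cut it into $2z^5$ consecutive blocks.

The probability that one of these blocks is not spread is at most $3z^8e^{-z/2}\le z^{-49}$.

Assume now that none of the four events occurs. An interval longer than $z^{-2}$ inside $[0,2\ln z]$ contains a cell. Hence every block has:

- an arrival in round 0;
- an arrival strictly between the first and last ticks of round $j$;
- an arrival after round $j$.

*The algorithm stops by round $j$.* Suppose it reaches the first tick $i$ of round $j$ and rejects $i$. Since $u_i\ge f$, at least $z^5$ members of $V$ beat $i$. So $B$ exists and all its members beat $i$. One of them arrives later in round $j$. It has value above $f$ and is among the best $z^5$ members of $V$, so it passes the rank test if the algorithm is still running. This proves (a).

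*The hire lies in $G$, when $G$ is defined.* At least $2z^5$ members of $G$ arrive in round 0. No candidate outside $G$ can therefore pass the rank test in rounds $1,\dots,j$.

It remains to consider an anchor $a\notin G$ that ends some level $\ell$ in a round $s\le j$. A member of the first block of $G$ has already arrived, so $\delta$ is at least the error of every member of the other blocks of $G$. Each of these blocks has a member $i$ arriving after round $j$, and $\hat u_i+\delta\ge u_i>u_a$. By (2), $u_a$ thus has at least $2z^5-1\ge z_s\ge w_{\ell+1}$ contenders. Line 3 does not accept $a$.

To prove (b) for $g\ge2z_1^{10}$, choose the largest $j$ with $2z_j^{10}\le g$. Since $z_{j+1}=z_j^2$, we have $g+1\le2z_j^{20}$. The hire is outside the best $g$ members of $V$ with probability at most $4z_j^{-49}\le16/(g+1)^2$. Taking $c=4z_1^{20}$ also covers all smaller $g$. ∎
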